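# A SQUARE-ROOT LOSS FOR THE ENTRYWISE-BOUNDED DANTZIG SELECTOR IN APPROXIMATELY LOW-TUBAL-RANK TENSOR COMPLETION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The generalized tensor Dantzig selector with an entrywise bound completes tensors of exactly low tubal rank at a nearly optimal rate. We study how far this guarantee extends to a $d\times d\times d_3$ tensor within root-mean-square distance $\epsilon$ of a bounded tensor of tubal rank $r$. The Lasso with the same entrywise bound pays $O(\epsilon^2)$ in mean squared error for this deviation. We construct a tensor on which the selector pays at least order $\epsilon$, and we prove a matching upper bound. The lower bound holds for all minimizers and all tuning parameters that exceed the noise level by a margin. It assumes that $d,d_3,r$ are powers of two, that $rd_3$ is at least a fixed power of the oversampling ratio, and that $\epsilon$ lies in an explicit range. It covers cubical tensors near tubal rank one and matrices of growing rank. With the published tuning, the selector can be inconsistent even as $\epsilon\to0$, while the Lasso is consistent.

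***Index Terms***— Dantzig selector, tensor completion, tubal nuclear norm, oracle inequality, lower bound

## 1. INTRODUCTION

The tubal rank [1] measures the complexity of a three-way tensor through the ranks of its Fourier slices. The tubal nuclear norm (TNN) is its usual convex surrogate [2]. Wang, Song, Wu, Lai and Jin [3] combined the TNN with the Dantzig selector [4]. For completion from $N$ noisy entries they added an entrywise bound, as Gunasekar, Banerjee and Ghosh [5] had done for matrices. At tubal rank $r$, the leading term of their per-entry error bound is
$$R=rdd_3\log(2dd_3)/N .$$
This is optimal up to the logarithm. However, real tensors, such as the LiDAR data in [3], have only approximately low tubal rank. The natural improvement would be a bound $O(R+\epsilon^2)$, where $\epsilon^2$ is the per-entry approximation error.

Earlier work suggests that this improvement should hold. The selector and the Lasso have parallel guarantees in sparse regression [6]. Under Gaussian measurements, their matrix versions both pay only the squared Frobenius norm of the tail [7, Theorem 2.7]. In matrix completion, an oracle inequality of this type holds for a penalized estimator [8], while the bounds in [9] charge the nuclear norm of the tail.

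The closest negative results that we know concern other estimators. Krahmer and Stöger [10] show that, under adversarial noise, $l_2$-constrained completion has feasible points of small nuclear norm far from the truth. Bellec [11] bounds the bias of penalized least squares from below.

We show that the improvement fails for the entrywise-bounded selector. Under the size and range conditions of Theorem 2, its worst-case error with the tuning of [3] has exact order $\epsilon\sqrt{\log(2dd_3)}$, and no larger tuning helps. At $\epsilon^2=R$, the Lasso keeps the rate $R$, while the selector's error is at least of order $\sqrt R$. The noise is Gaussian and the tensor is fixed before sampling. The entrywise bound may also exceed the true maximum entry by any fixed factor.

## 2. NOTATIONS AND PRELIMINARIES

Table 1 collects the main symbols. Tensors lie in $\mathbb R^{d\times d\times d_3}$ unless stated otherwise, and $\|\cdot\|_\infty$ is the largest absolute entry. We write $a\vee b=\max\{a,b\}$. The letters $c,C$ denote positive constants, which are absolute unless stated otherwise. *W.h.p.* means with probability at least $1-5/\tilde d$.

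**Table 1**: Main symbols

| Symbol | Meaning | Symbol | Meaning |
|---|---|---|---|
| $D$ | $d^2d_3$ | $\tilde d,\ \Lambda$ | $2dd_3,\ \log\tilde d$ |
| $s$ | $rd_3$ | $\tau_0$ | $\sqrt{d/N}$ |
| $\rho$ | $rdd_3/N=s\tau_0^2$ | $\nu_0$ | $\Lambda\vee(d^2\Lambda^2/N)$ |

Throughout we assume
$$d\ge 2\vee\Lambda,\qquad d\Lambda^2\le N\le D, \tag{1}$$
so that $\nu_0\le d$.

**Definition 1 (tubal rank and norms [1, 2])** *Let $\widetilde{\mathcal T}_1,\dots,\widetilde{\mathcal T}_{d_3}$ be the frontal slices of $\mathcal T$ after a discrete Fourier transform along the third mode. The tubal rank, TNN and tensor spectral norm are*
$$\max_j\operatorname{rank}\widetilde{\mathcal T}_j,\qquad \|\mathcal T\|_\star=\frac1{d_3}\sum_j\|\widetilde{\mathcal T}_j\|_*,\qquad \|\mathcal T\|_{\rm sp}=\max_j\|\widetilde{\mathcal T}_j\| .$$

**Definition 2 (normalized norms)** *The normalized singular values of an $m\times m\times p$ tensor are the singular values of all its Fourier slices, divided by $mp$. Their sum, Euclidean norm and maximum are denoted $|\mathcal T|_1$, $|\mathcal T|_2$ and $|\mathcal T|_{\rm op}$. The average of the entrywise product of two tensors is denoted $(\mathcal S,\mathcal T)$.*

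In $\mathbb R^{d\times d\times d_3}$ this gives
$$|\mathcal T|_2^2=\|\mathcal T\|_{\rm F}^2/D,\qquad |\mathcal T|_1=\|\mathcal T\|_\star/d,\qquad |\mathcal T|_{\rm op}=\|\mathcal T\|_{\rm sp}/(dd_3).$$
In every size, $|(\mathcal S,\mathcal T)|\le|\mathcal S|_1|\mathcal T|_{\rm op}$. Matrices are the case $p=1$, and tubes are the case $m=1$. For a matrix $\mathbf M$, let $\mathbf M\otimes\mathcal T$ be the slicewise Kronecker product. The three normalized norms and the inner product are multiplicative under $\otimes$.

## 3. THE SELECTOR UNDER APPROXIMATE LOW TUBAL RANK

We use the completion model of [3]:
$$y_i=\langle\mathcal L^*,\mathcal X_i\rangle+\xi_i,\qquad i=1,\dots,N .$$
The $\mathcal X_i$ are independent, uniformly chosen standard basis tensors. The $\xi_i$ are i.i.d. $\mathcal N(0,\sigma^2)$ and independent of them. In operator form, $\boldsymbol y=\mathfrak X(\mathcal L^*)+\boldsymbol\xi$.

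We scale the entrywise bound to one. The selector [3, Eq. (6)] and the corresponding Lasso are
$$\hat{\mathcal L}\in\operatorname*{argmin}_{\|\mathcal L\|_\infty\le1}\|\mathcal L\|_\star\quad\text{s.t.}\quad\|\mathfrak X^*(\boldsymbol y-\mathfrak X(\mathcal L))\|_{\rm sp}\le\lambda, \tag{2}$$
$$\check{\mathcal L}\in\operatorname*{argmin}_{\|\mathcal L\|_\infty\le1}\ \tfrac12\|\boldsymbol y-\mathfrak X(\mathcal L)\|_2^2+\lambda\|\mathcal L\|_\star . \tag{3}$$

For $0<\kappa\le1$, let $\mathbb K(r,\epsilon,\kappa)$ consist of the tensors $\mathcal L^*=\mathcal L_0+\mathcal E$ such that $\mathcal L_0$ has tubal rank at most $r$ and
$$\|\mathcal L^*\|_\infty\vee\|\mathcal L_0\|_\infty\le\kappa,\qquad \|\mathcal E\|_{\rm F}^2/D\le\epsilon^2 .$$

Put
$$\mathfrak R=\tfrac DN\mathfrak X^*\mathfrak X,\qquad \mathcal Z=\tfrac DN\mathfrak X^*(\boldsymbol\xi),\qquad \tau=\tfrac{\lambda d}N,\qquad |\mathcal T|_N^2=(\mathfrak R\mathcal T,\mathcal T)=\tfrac1N\|\mathfrak X(\mathcal T)\|_2^2 .$$
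We call $\mathcal Z+\mathfrak R(\mathcal L^*-\mathcal L)$ the *residual* of $\mathcal L$. The spectral constraint in (2) says that its $|\cdot|_{\rm op}$-norm is at most $\tau$. All proofs are in the Appendix.

### 3.1. Upper Bounds

Three lemmas are needed. The second follows from [12], and the third is a version of restricted strong convexity [9, 13].

**Lemma 1** *If $\mathcal L_0$ has tubal rank at most $r$, then every $\Delta$ satisfies*
$$|\mathcal L_0+\Delta|_1\ge|\mathcal L_0|_1+|\Delta|_1-2\sqrt s\,|\Delta|_2 .$$

**Lemma 2** *Let $\nu\ge\nu_0$. Fix a tensor $\mathcal T$ with at most $\nu$ nonzero tubes in each horizontal and each lateral slice. For an absolute constant $C_0\ge1$, each of the bounds*
$$|\mathcal Z|_{\rm op}\le C_0\sigma\tau_0,\qquad |\mathfrak R\mathcal T-\mathcal T|_{\rm op}\le C_0\|\mathcal T\|_\infty\sqrt{\nu/N}$$
*fails with probability at most $1/\tilde d$.*

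**Lemma 3** *Fix $\delta\ge\tau\ge C\tau_0$. With probability at least $1-1/\tilde d$, every $\mathcal T$ with $\|\mathcal T\|_\infty\le2$ and $|\mathcal T|_2\ge\delta$ satisfies*
$$|\mathcal T|_N^2+\tau|\mathcal T|_1\ge\delta|\mathcal T|_2/2 .$$

They yield the following error bounds.

**Theorem 1** *Assume (1). Let $\Lambda/N\le\epsilon^2\le1$ and $\lambda=\mu\sqrt{N/d}$ with $\mu\ge C(\sigma\vee1)$. For each $\mathcal L^*\in\mathbb K(r,\epsilon,1)$, w.h.p. all solutions of (2) and (3) satisfy*
$$\frac{\|\hat{\mathcal L}-\mathcal L^*\|_{\rm F}^2}D\le C(\mu^2\rho+\mu\epsilon),\qquad \frac{\|\check{\mathcal L}-\mathcal L^*\|_{\rm F}^2}D\le C(\mu^2\rho+\epsilon^2).$$
*If $16s\epsilon^2\le\mu^2\rho$, the term $\mu\epsilon$ can be omitted.*

The Lasso bound follows standard lines and is included for comparison. For the selector, we absorb $\mathcal E$ on the observed entries. This step is analogous to the quotient property used in [7, 14].

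### 3.2. A Matching Lower Bound

Our perturbation has a part with large singular values, which violates the entrywise bound, and a part with small singular values, which corrects the violation. The spectral constraint forces the selector to keep the first part, so the selector also needs a correction. The true correction occupies a fraction of order $\epsilon^2$ of the entries. We arrange that a correction occupying a fraction of order $\mu\epsilon$ has much smaller TNN.

Two lemmas supply the pieces. The first builds a small tensor from Hadamard matrices and sequences of Rudin–Shapiro type [15].

**Lemma 4** *Fix $k\ge2$. Let $m,d_3$ be powers of two, and let $n\le16^{-k}md_3$ be a power of $4^k$ that is sufficiently large in terms of $k$. There are $\mathcal A,\Phi\in\mathbb R^{m\times m\times d_3}$, with $\|\mathcal A\|_\infty\le1$ and $0\le\Phi\le4^k$, such that the tensors*
$$\mathcal S=2(2/3)^k\operatorname{sign}(\mathcal A),\qquad\mathcal H=\mathcal S-2\mathcal A,\qquad\mathcal V=3^k\mathcal A-\Phi$$
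*(with the sign taken entrywise) satisfy:*

*(a) $|\mathcal A|_{\rm op}\le2^k/\sqrt n$ and $|\mathcal A|_1\vee|\mathcal S|_1\le\sqrt n$;*

*(b) $|\mathcal H|_1\vee|\mathcal V|_1\le\omega\sqrt n$, where $\omega=C_kn^{-3/(8k)}$ and $C_k$ depends only on $k$;*

*(c) $(\mathcal V,\mathcal S)\ge(\Phi,1)+1/10$.*

The second is an immediate consequence of Friedman's theorem on random regular graphs.

**Lemma 5 ([16])** *Fix an even $g\ge4$. For all sufficiently large $\ell$, some simple $g$-regular graph on $\ell$ vertices has an adjacency matrix $\Gamma$ with $\|\Gamma-(g/\ell)\mathbf J\|\le3\sqrt g$. Here $\mathbf J$ is the $\ell\times\ell$ all-ones matrix.*

We can now state the main result.

**Theorem 2** *Fix $\kappa,\eta\in(0,1]$, and let $k$ be the least integer with $2(2/3)^k\le\kappa$. There are $c,C>0$, depending only on $\kappa$ and $\eta$, with the following property. Assume (1), let $d,d_3,r$ be powers of two, and suppose that*
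$$\mu\ge\eta(\sigma\vee1),\qquad rd_3\ge C\rho^{-4k-1},\qquad \mu\rho\vee C\sqrt{\nu_0/d}\ \le\ \epsilon\ \le\ c/\mu . \tag{4}$$
*Then there is $\mathcal L^*\in\mathbb K(r,\epsilon,\kappa)$ such that w.h.p., simultaneously for all*
$$\lambda\ge\|\mathfrak X^*(\boldsymbol\xi)\|_{\rm sp}+\mu\sqrt{N/d}, \tag{5}$$
*every solution of (2) satisfies*
$$\frac{\|\hat{\mathcal L}-\mathcal L^*\|_{\rm F}^2}D\ge c\,\mu\epsilon .$$

By Lemma 2, the tuning of Theorem 1 satisfies (5) w.h.p. with $\mu/2$ in place of $\mu$. Also, (4) gives $\mu^2\rho\le\mu\epsilon$. The two theorems therefore match up to constants in this range. Since the lower bound is simultaneous in $\lambda$, it covers data-dependent choices within (5).

Some growth of $rd_3$ is necessary. By the last claim of Theorem 1, a suitable tuning always gives error $O((\sigma^2\vee1)\rho+rd_3\epsilon^2)$. Thus matrices of bounded rank do not show the loss, whereas long tubes produce it already at tubal rank one.

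## 4. EXAMPLES

Fix $\sigma$, $\kappa$ and $c_*>0$, and let $d\to\infty$ through powers of four. We consider two families.

**Eg. 1** *Cubical tensors.* Take $d_3=d$, $r=1$ and $N=\lceil d^{2+a}\rceil$, with $0<a<1/(4k+1)$.

**Eg. 2** *Matrices.* Take $d_3=1$, $r=\sqrt d$ and $N=\lceil d^{3/2+a}\rceil$, with $0<a<1/(8k+2)$. Here (2) is the nuclear norm case of the selector in [5].

In both families $\rho\sim d^{-a}$ and $\sqrt{\nu_0/d}=o(\rho)$. Condition (1) and the size condition in (4) hold for large $d$.

The tuning rule of [3, Theorem 1] has the form $\lambda\ge c_*\sqrt{N\Lambda/d}$. By Lemma 2, for large $d$ it implies (5) w.h.p. with $\mu=c_*\sqrt\Lambda/2$. Theorem 2 then applies for all $\mu\rho\le\epsilon\le c/\mu$. Table 2 shows both endpoints of this range and one intermediate value.

**Table 2**: Worst-case per-entry error over $\mathbb K(r,\epsilon,\kappa)$ at $\lambda=c_*\sqrt{N\Lambda/d}$, where $R=\rho\Lambda$. The selector's lower bounds also hold for every larger $\lambda$.

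| Order of $\epsilon^2$ | Selector (2) | Lasso (3) |
|---|---|---|
| $R^2/\Lambda$ | $\Theta(R)$ | $O(R)$ |
| $R$ | $\Theta(\sqrt{R\Lambda})$ | $O(R)$ |
| $1/\Lambda$ | $\Theta(1)$ | $O(1/\Lambda)$ |

In these families, the selector keeps the rate $R$ exactly when $\epsilon^2=O(R^2/\Lambda)$. In the last row it is inconsistent, although both $R$ and $\epsilon$ tend to zero. Taking $\mu$ to be a large constant instead removes the inconsistency, but leaves an error of order $\epsilon$.

## 5. CONCLUSION

In the range (4), the entrywise-bounded Dantzig selector pays linearly for the distance to low tubal rank, while the Lasso pays at most quadratically. Hence the completion guarantee of [3] cannot be upgraded to the oracle inequality $O(R+\epsilon^2)$. Our lower bound does not cover tunings below (5) or the selector without an entrywise bound. We do not claim that the exponent $4k+1$ is optimal.

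## APPENDIX: PROOFS

### A. Proofs of Lemmas 1–3

*Proof of Lemma 1.* Mirsky's inequality [17] gives $\|\mathbf A+\mathbf B\|_*\ge\sum_i|\sigma_i(\mathbf A)-\sigma_i(\mathbf B)|$. Apply it to the block-diagonal matrices of normalized Fourier slices of $\mathcal L_0$ and $\Delta$. The first has rank at most $s$, so
$$|\mathcal L_0+\Delta|_1\ge|\mathcal L_0|_1+|\Delta|_1-2\sum_{i\le s}\sigma_i(\Delta).$$
Cauchy–Schwarz finishes the proof. ∎

*Proof of Lemma 2.* Let $\mathbf X$ be a $d\times d$ matrix with independent centered Gaussian entries. Suppose that the variances are at most $v_*$, with row and column sums at most $v$. Then $\mathbb E\|\mathbf X\|\le C(\sqrt v+\sqrt{v_*\log d})$ by [12, Theorem 3.1]. By Gaussian concentration, the $L^\Lambda$-norm of $\|\mathbf X\|$ is at most $C(\sqrt v+\sqrt{v_*\Lambda})$.

Assume $\|\mathcal T\|_\infty\le1$. Put $\mathcal W=\sum_i\zeta_i\langle\mathcal T,\mathcal X_i\rangle\mathcal X_i$, with independent standard Gaussians $\zeta_i$. Given the design, the preceding bound applies to the real and imaginary parts of each Fourier slice of $\mathcal W$. For $v_*$ take the largest number of samples in one tube. For $v$ take the largest number of samples in the nonzero tubes of one horizontal or lateral slice of $\mathcal T$.

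A binomial variable with mean $b$ has $L^\Lambda$-norm at most $C(b+\Lambda)$. A maximum over at most $\tilde d^2$ variables costs a factor $e^2$ in this norm. Since $\nu\ge\nu_0$,
$$\big(\mathbb E\|\mathcal W\|_{\rm sp}^\Lambda\big)^{1/\Lambda}\le C\sqrt{N\nu/d^2+\Lambda}+C\sqrt{(N/d^2+\Lambda)\Lambda}\le C'\sqrt{N\nu}/d. \tag{6}$$

By symmetrization and comparison of Rademacher with Gaussian sums [18], a bound of the same form holds for $\frac ND(\mathfrak R\mathcal T-\mathcal T)$. For the noise, use (6) with the all-ones tensor and $\nu=d$. Both claims follow from Markov's inequality and the identity $|\frac DN\mathcal W|_{\rm op}=\frac dN\|\mathcal W\|_{\rm sp}$. ∎

*Proof of Lemma 3.* Multiplying $\mathcal T$ by $t\ge1$ multiplies the left side by at least $t$, so we may assume $|\mathcal T|_2=\delta$. We may also assume $\tau|\mathcal T|_1\le\delta^2/2$.

Let $Y$ be the supremum of $\big||\mathcal T|_N^2-\delta^2\big|$ over these tensors. The map $x\mapsto x^2$ is $4$-Lipschitz on $[-2,2]$. Hence symmetrization, contraction [18], duality and (6) give $\mathbb EY\le C\tau_0\delta^2/\tau$.

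Consider an empirical process of averages whose functions are bounded by $b$ and have variance at most $v$. Bousquet's inequality [19] gives $Y\le2\mathbb EY+C(\sqrt{vx/N}+bx/N)$ with probability at least $1-e^{-x}$. Take $b=4$, $v=4\delta^2$ and $x=\Lambda$. Since $\Lambda/N\le\tau_0^2$, we get $Y\le\delta^2/2$ once $\tau/\tau_0$ exceeds a large constant. ∎

### B. Proof of Theorem 1

Here $\tau=\mu\tau_0$. By Lemma 2 and Bernstein's inequality, with probability at least $1-3/\tilde d$,
$$|\mathcal Z|_{\rm op}\le\tau/2,\qquad|\mathfrak R\mathcal E-\mathcal E|_{\rm op}\le\tau/4,\qquad|\mathcal E|_N\le\bar\epsilon:=C\epsilon .$$
Let $\Delta$ be the estimator minus $\mathcal L_0$. For each estimator we find a deterministic $w$ such that
$$|\Delta|_N^2+\tau|\Delta|_1\le8\tau\sqrt s\,|\Delta|_2+w . \tag{7}$$

*The selector.* Let $\mathcal E_\Omega$ equal $\mathcal E$ on the observed entries and zero elsewhere. Each entry of $\mathcal L_0+\mathcal E_\Omega$ is an entry of $\mathcal L_0$ or $\mathcal L^*$, and its residual is $\mathcal Z$. It is therefore feasible. Moreover,
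$$|\mathcal E_\Omega|_1\le\sqrt{dd_3}\,|\mathcal E_\Omega|_2\le\sqrt{dd_3N/D}\,|\mathcal E|_N\le\bar\epsilon/\tau_0 .$$
Lemma 1 gives $|\Delta|_1\le2\sqrt s|\Delta|_2+\bar\epsilon/\tau_0$.

The spectral constraint gives $|\mathfrak R(\Delta-\mathcal E)|_{\rm op}\le3\tau/2$. Pairing with $\Delta$ yields $|\Delta|_N^2\le\bar\epsilon|\Delta|_N+\frac32\tau|\Delta|_1$, and hence $|\Delta|_N^2\le\bar\epsilon^2+3\tau|\Delta|_1$. This proves (7) with $w=\bar\epsilon^2+4\mu\bar\epsilon$.

If $16s\epsilon^2\le\mu^2\rho$, then $|\mathcal E|_{\rm op}\le\epsilon\le\tau/4$. In that case $\mathcal L_0$ itself is feasible, and we may take $w=\bar\epsilon^2\le C\mu^2\rho$.

*The Lasso.* Comparing the objective with its value at $\mathcal L_0$ gives
$$\tfrac12|\Delta-\mathcal E|_N^2\le\tfrac12\bar\epsilon^2+(\mathcal Z,\Delta)+\tau\big(|\mathcal L_0|_1-|\mathcal L_0+\Delta|_1\big).$$
By Lemma 1, $|\Delta-\mathcal E|_N^2+\tau|\Delta|_1\le\bar\epsilon^2+4\tau\sqrt s|\Delta|_2$. Since $|\Delta|_N^2\le2|\Delta-\mathcal E|_N^2+2\bar\epsilon^2$, we get (7) with $w=4\bar\epsilon^2$.

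For each estimator, apply Lemma 3 with $\delta=32\tau\sqrt s+3\sqrt w$. If $|\Delta|_2\ge\delta$, then (7) gives $\delta^2\le4w$, which is false. So the distance to $\mathcal L^*$ is at most $\delta+\epsilon$. The claims follow because $\tau^2s=\mu^2\rho$. ∎

### C. Proof of Lemma 4

*Flat tubes.* The field $\mathbb F_4$ has three nontrivial additive characters $\chi$, all with values $\pm1$. Their average equals $1$ at zero and $-1/3$ elsewhere. Each matrix $\mathbf H=(\chi(ab))_{a,b\in\mathbb F_4}$ is a Hadamard matrix and has norm $2$.

Let $M=4^j$. Identify the base-four digits of $t\in\{0,\dots,M-1\}$ with elements $a_1,\dots,a_j$ of $\mathbb F_4$. Put $Q(t)=\sum_{i<j}a_ia_{i+1}$. For complex $z$ with $|z|=1$,
$$\Big|\frac1M\sum_{t<M}\chi(Q(t))z^t\Big|\le\frac2{\sqrt M}. \tag{8}$$
Indeed, for $j\ge1$ the sum equals $\mathbf 1^\top\mathbf D_1\mathbf H\mathbf D_2\cdots\mathbf H\mathbf D_j\mathbf 1$ with diagonal unitary $\mathbf D_i$. Its modulus is therefore at most $4\cdot2^{j-1}$. The case $j=0$ is trivial.

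*Construction.* Since $n\le16^{-k}md_3$, we can write $n=(M_1M_2)^k$, where $M_1,M_2$ are powers of four with $M_1^k\mid m$ and $M_2^k\mid d_3$.

Reduce row and column indices modulo $M_1^k$. Write them as $(x_1,\dots,x_k)$ and $(y_1,\dots,y_k)$, with components in an $\mathbb F_4$-vector space of size $M_1$. Reduce the third index modulo $M_2^k$, and let $t_1,\dots,t_k$ be its base-$M_2$ digits, lowest first. Define, with entrywise products,
$$\mathcal A_i=\frac13\sum_{\chi\ne1}\chi\big(x_i\cdot y_i+Q(t_i)\big),\qquad\mathcal A=\prod_{i=1}^k\mathcal A_i,\qquad\Phi=\prod_{i=1}^k(1+3\mathcal A_i).$$
The entries of $\mathcal A_i$ are $1$ or $-1/3$. Hence those of $\Phi$ are $0$ or $4^k$, and $\mathcal S=2\prod_i(\mathcal A_i-1/3)$.

For $I\subseteq\{1,\dots,k\}$, the product $\mathcal A_I=\prod_{i\in I}\mathcal A_i$ is an average of tensors $\mathbf W\otimes w$, where
$$\mathbf W=\prod_{i\in I}\chi_i(x_i\cdot y_i),\qquad w=\prod_{i\in I}\chi_i(Q(t_i)).$$
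Here $\mathbf W$ is a Hadamard matrix of order $M_1^{|I|}$ with rows and columns repeated equally often. Thus $|\mathbf W|_{\rm op}=M_1^{-|I|/2}$ and $|\mathbf W|_1=M_1^{|I|/2}$. For a tube of period $P\mid d_3$, the nonzero normalized singular values are the nonzero moduli of the coefficients $P^{-1}\sum_{t<P}w(t)z^t$, $z^P=1$.

*Part (a).* When $I=\{1,\dots,k\}$, each coefficient of $w$ factors into $k$ averages of the form (8). Hence $|\mathcal A|_{\rm op}\le2^k/\sqrt n$.

Both $\mathcal A$ and $\mathcal S$ have at most $M_2^k$ nonzero Fourier slices, each of rank at most $M_1^k$. Their entries are bounded by one, so Cauchy–Schwarz gives the other two bounds.

*Part (b).* The tube $\chi(Q(t_i))$ has period $P=LM_2$, where $L=M_2^{i-1}$. Its coefficient at $z$ is $L^{-1}\sum_{u<L}z^u$ times an average of the form (8). At $z=e^{\pm2\pi\mathrm il/P}$ with $1\le l\le P/2$, the first factor has modulus at most $M_2/(2l)$. Summing over $z$ gives
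$$|\chi(Q(t_i))|_1\le C\sqrt{M_2}\log n .$$

On tubes, $|\cdot|_1$ is submultiplicative for entrywise products, because the coefficients convolve. So every proper subset $I$ satisfies
$$|\mathcal A_I|_1\le\big(C\sqrt{M_1M_2}\log n\big)^{k-1}\le C_kn^{1/2-3/(8k)}.$$
In the expansions of $\mathcal H$ and $\mathcal V$ the full product cancels. Only proper subsets remain, with coefficients depending only on $k$. This proves (b).

*Part (c).* At a uniformly random position, the $\mathcal A_i$ are independent with a common mean $a$. By (8), $|a|\le2n^{-1/(2k)}$.

We have $\mathcal A_i(\mathcal A_i-1/3)=(1+\mathcal A_i)/3$, so $3^k(\mathcal A,\mathcal S)=2(1+a)^k$. Also $(\Phi,1)=(1+3a)^k$, and $\mathcal S=2(2/3)^k$ on the support of $\Phi$. Therefore
$$(\mathcal V,\mathcal S)-(\Phi,1)=2(1+a)^k-\big(1+2(2/3)^k\big)(1+3a)^k .$$
As $n\to\infty$, this tends to $1-2(2/3)^k\ge1/9$. ∎

### D. Proof of Theorem 2

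**Step 1: parameters.** Note that $k\ge2$. Fix a power of two $g\ge(600\cdot6^k)^2$, and put
$$c_1=\frac{10^{-3}}{4^kC_0\sqrt g},\qquad c_2=\frac{c_1}{24\cdot4^k},\qquad c_3=\frac{c_1}{2^{k+1}} .$$
The constants $c$ and $C$ of the theorem are then taken sufficiently small and sufficiently large, respectively. From (4),
$$\mu^2\rho\le\mu\epsilon\le c,\qquad\rho\le\epsilon/\mu\le c/\eta^2 . \tag{9}$$

Let $\beta\in(\epsilon^2/2,\epsilon^2]$ and $\beta'\in(c_2\mu\epsilon/2,c_2\mu\epsilon]$ be powers of $1/2$. Set
$$m=2\beta d/g,\qquad\ell=g\beta'/\beta,\qquad q=1/(4\beta').$$
By (4) and (9), these are positive integer powers of two, $\ell$ is large enough for Lemma 5, and $\ell m\ge gm\ge\nu_0$. Their product is $q\ell m=d/2$.

Let $n$ be the largest power of $4^k$ not exceeding $c_1^2\beta/\tau_0^2$. Then
$$c_3\epsilon/\tau_0\le\sqrt n\le c_1\sqrt\beta/\tau_0,\qquad n/s\ge c_3^2\epsilon^2/\rho\ge c_3^2\mu\epsilon . \tag{10}$$
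In particular $n\ge c_3^2\eta^2\rho s\ge c_3^2\eta^2C\rho^{-4k}$, so $n$ is large. Since $N\le D$, we also have $n\le c_1^2gmd_3/2\le16^{-k}md_3$. Thus Lemma 4 applies. For large $C$, using $\sqrt\beta\ge\eta\rho/2$,
$$\omega\le\frac{\eta\rho^{3/2}}{1200\sqrt g}\le\frac{\sqrt{\beta\rho}}{600\sqrt g}. \tag{11}$$

**Step 2: the tensor.** Define two matrices of order $d/m$, each with $q$ nonzero blocks:
$$\mathbf G=\operatorname{diag}(\Gamma,\dots,\Gamma,\mathbf 0),\qquad\mathbf B=\operatorname{diag}(\mathbf J,\dots,\mathbf J,\mathbf 0).$$
Their fractions of ones are $\beta$ and $\beta'$. Direct computation, the bound $|\mathbf G|_1\le\sqrt{q\ell\beta}$ and Lemma 5 give
$$|\mathbf G|_{\rm op}\le|\mathbf B|_{\rm op}=2\beta',\quad|\mathbf B|_1=\tfrac12,\quad|\mathbf G|_1\le\tfrac{\sqrt g}2,\quad\big|\mathbf G-\tfrac\beta{\beta'}\mathbf B\big|_{\rm op}\le\tfrac{6\beta}{\sqrt g}. \tag{12}$$

The perturbation, a substitute for it, and a test tensor are
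$$\mathcal E=\mathbf G\otimes\mathcal S,\qquad\mathcal E'=\mathbf G\otimes\mathcal H+\mathbf B\otimes\mathcal A,\qquad\mathcal T=\mathbf G\otimes\mathcal V .$$
All three are supported in the upper left $d/2\times d/2$ corner.

The nonzero blocks of $\mathcal E'$ are $\mathcal S-\mathcal A$ or $\mathcal A$. Since $\mathcal S$ and $\mathcal A$ have the same signs, $\|\mathcal E'\|_\infty\le1$. Also, $\mathcal E-\mathcal E'=(2\mathbf G-\mathbf B)\otimes\mathcal A$ has entries bounded by one. Lemma 4 and (10)–(12) give
$$|\mathcal E'|_1\le\sqrt n,\qquad|\mathcal E-\mathcal E'|_{\rm op}\le6\cdot2^k\beta'/\sqrt n\le\mu\tau_0/2 . \tag{13}$$

We place $\mathcal L_0$ in the lower right corner. Since $r/d\le\rho\le1/2$, we can form a matrix $\mathbf F$ of order $d/2$ by repeating the rows and columns of a Hadamard matrix of order $r$ equally often. Let $f$ be the periodic tube $\chi(Q(t))$, where $M$ is the largest power of four dividing $d_3$. By (8), $|f|_{\rm op}\le3/\sqrt{d_3}$.

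Let $\mathcal L_0$ equal $\kappa\,\mathbf F\otimes f$ in that corner and zero elsewhere. It has tubal rank $r$, and
$$|\mathcal L_0|_2=\kappa/2,\qquad|\mathcal L_0|_{\rm op}\le3/(2\sqrt s). \tag{14}$$
Then $\mathcal L^*=\mathcal L_0+\mathcal E$ belongs to $\mathbb K(r,\epsilon,\kappa)$.

**Step 3: the event.** Apply Lemma 2 to the noise and to the three tensors $\mathcal E-\mathcal E'$, $\mathcal L_0$ and $\mathcal T$. For these, take $\nu=2\beta'd$, $\nu=d$ and $\nu=2\beta d$, respectively. For small $c$, we have $C_0\sqrt{2\beta'}\le\mu/2$ and $C_0\tau_0\le1/(2\sqrt s)$. So (13) and (14) give, w.h.p.,
$$\begin{aligned}|\mathcal Z|_{\rm op}&\le C_0\mu\tau_0/\eta,&\qquad|\mathfrak R(\mathcal E-\mathcal E')|_{\rm op}&\le\mu\tau_0,\\ |\mathfrak R\mathcal L_0|_{\rm op}&\le2/\sqrt s,&|\mathfrak R\mathcal T-\mathcal T|_{\rm op}&\le3\cdot4^kC_0\sqrt\beta\,\tau_0 .\end{aligned} \tag{15}$$
By (9), also $|\mathcal Z|_{\rm op}+\mu\tau_0\le1/\sqrt s$.

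The rest of the proof is deterministic. Condition (5) reads $\tau\ge|\mathcal Z|_{\rm op}+\mu\tau_0$. Fix any such $\tau$ and any solution $\hat{\mathcal L}$.

**Step 4: the case $\tau\le6/\sqrt s$.** Put $\Delta=\hat{\mathcal L}-\mathcal L_0$. By (15), $\mathcal L_0+\mathcal E'$ is feasible. Lemma 1 and (13) give
$$|\Delta|_1\le\sqrt n+2\sqrt s\,|\Delta|_2 .$$
If $|\Delta|_2^2\ge n/s$, then $|\Delta|_2\ge c_3\sqrt{\mu\epsilon}$ by (10). Suppose instead that $|\Delta|_2^2<n/s$. Then
$$|\Delta|_1\le3\sqrt n,\qquad|\mathcal E-\Delta|_1\le\tfrac12\sqrt{gn}+3\sqrt n\le\sqrt{gn}.$$

First we use the spectral constraint. It gives $|\mathfrak R(\mathcal E-\Delta)|_{\rm op}\le2\tau\le12/\sqrt s$. Since $\mathfrak R$ is self-adjoint, Lemma 4(b), (10)–(12) and (15) yield
$$\begin{aligned}(\mathcal T,\mathcal E-\Delta)&\le\frac{12}{\sqrt s}|\mathcal T|_1+|\mathfrak R\mathcal T-\mathcal T|_{\rm op}\,|\mathcal E-\Delta|_1\\&\le6\sqrt g\,\omega\sqrt{\beta/\rho}+3\cdot4^kC_0\sqrt g\,c_1\beta\ \le\ 0.02\,\beta .\end{aligned}$$
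Since $(\mathcal T,\mathcal E)=\beta(\mathcal V,\mathcal S)$, Lemma 4(c) gives
$$(\mathcal T,\Delta)\ge\beta(\Phi,1)+0.08\,\beta .$$

Next we use the entrywise bound. In the upper left corner $\Delta=\hat{\mathcal L}$, and $\Phi\ge0$. Hence $(\mathbf G\otimes\Phi,\Delta)\ge-\beta(\Phi,1)$. Adding this to the previous inequality and using $\mathcal V+\Phi=3^k\mathcal A$, we get
$$3^k(\mathbf G\otimes\mathcal A,\Delta)\ge0.08\,\beta .$$

Finally we use the expansion of $\Gamma$. By (12) and Lemma 4(a),
$$3^k\Big|\Big(\big(\mathbf G-\tfrac\beta{\beta'}\mathbf B\big)\otimes\mathcal A,\ \Delta\Big)\Big|\le3^k\cdot\frac{6\beta}{\sqrt g}\cdot\frac{2^k}{\sqrt n}\cdot3\sqrt n\le0.03\,\beta .$$
Therefore $3^k(\mathbf B\otimes\mathcal A,\Delta)\ge0.05\,\beta'$. Since $|\mathbf B\otimes\mathcal A|_2\le\sqrt{\beta'}$, Cauchy–Schwarz gives $|\Delta|_2\ge0.05\cdot3^{-k}\sqrt{\beta'}$.

In both subcases $|\Delta|_2\ge c_4\sqrt{\mu\epsilon}$, where $c_4>0$ depends only on $k$. By (9), $|\mathcal E|_2\le\epsilon\le(\sqrt c/\eta)\sqrt{\mu\epsilon}$. For small $c$, it follows that
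$$|\hat{\mathcal L}-\mathcal L^*|_2\ge\tfrac12c_4\sqrt{\mu\epsilon}.$$

**Step 5: the case $\tau>6/\sqrt s$.** We show that the selector now discards a fixed fraction of $\mathcal L_0$. Let $P$ and $P'$ restrict a tensor to the upper left and lower right corners. They commute with $\mathfrak R$ and do not increase $|\cdot|_{\rm op}$. Passing to diagonal blocks does not increase the nuclear norm, so
$$|P\hat{\mathcal L}|_1+|P'\hat{\mathcal L}|_1\le|\hat{\mathcal L}|_1 .$$

Let $\hat{\mathcal R}$ be the residual of $\hat{\mathcal L}$. The residual of $P\hat{\mathcal L}$ is
$$\big(P\hat{\mathcal R}+\mathfrak R\mathcal L_0\big)+(\mathcal Z-P\mathcal Z).$$
The first bracket is block diagonal, and both blocks have $|\cdot|_{\rm op}$-norm at most $\tau$. So this residual has norm at most $\tau+2|\mathcal Z|_{\rm op}$. By Step 3, the residual of $\mathcal E'$ has norm at most $3/\sqrt s\le\tau/2$.

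Put $\theta=4|\mathcal Z|_{\rm op}/\tau<1$. By convexity, $(1-\theta)P\hat{\mathcal L}+\theta\mathcal E'$ is feasible. Minimality of $\hat{\mathcal L}$, together with (10), (13) and (15), gives
$$|P'\hat{\mathcal L}|_1\le\theta\sqrt n\le\frac{2C_0}{3\eta}\,\mu\epsilon\sqrt s .$$
By (14), $(\hat{\mathcal L},\mathcal L_0)\le C_0\mu\epsilon/\eta\le\kappa^2/8$ for small $c$. On the other hand, $(\mathcal L^*,\mathcal L_0)=\kappa^2/4$. Cauchy–Schwarz now gives $|\hat{\mathcal L}-\mathcal L^*|_2\ge\kappa/4$.

For small $c$, both cases give $|\hat{\mathcal L}-\mathcal L^*|_2^2\ge c\mu\epsilon$. ∎
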